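\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theoretical Result}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\hi}[1]{\overline{#1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Sliding Apart: A Halving Law for the Features of\\
Regrouped Wide ReLU Networks under Online SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hidden units of a residual network can be regrouped into more or fewer
layers without changing any weight, an operation that Zhou and Bordelon call
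\emph{sliding}. We ask whether two regroupings, trained on the same data,
learn the same features. We study ReLU blocks with Gaussian initialization
and frozen input and readout maps. Training is single-example SGD on the
logistic loss, with linearly independent inputs and positive correlation
between consecutive ones. Widths tend to infinity with the training horizon
and the coarser depth $L$ fixed. When the ratio $\alpha$ of residual width to
total hidden width is positive, the features at depth $L$ and at any finer
dyadic depth differ by $\Theta(L^{-2^{-t-1}})$ after $t$ steps:
\emph{every step halves the exponent}. If the accumulated learning rate is
below a constant, the networks separate at step $(1+o(1))\log_2\log L$, and
their distance then stays above a constant times the squared learning rate.
In contrast, at each fixed step the outputs and kernels have depth error
$O(1/L)$, and so do the features when $\alpha=0$.
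\end{abstract}

\section{Introduction}
\subsection{Motivation and prior work}

Large-depth limits describe a residual network as a discretization of a
continuous object. They are useful because networks of different depths can
then stand in for one another. How well they do so depends on what is
compared: predictions, statistics of the features, or the features themselves.

Consider a network of residual width $N$ whose $K$ hidden units are arranged
in $L$ layers. \citet{zhou2026} identify $N/K\to\alpha>0$ as a regime in which
individual hidden units learn while the residual stream remains diffusive in
depth. Their limiting equations depend on the shape only through $\alpha$,
which leads them to \emph{sliding}: one ordered pool of hidden units is cut
into layers in different ways. They derive a depth error of order $1/L$ for
macroscopic observables, and note that their comparison says nothing about
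individual residual coordinates. Yet two regroupings have the same parameters,
the same initial values and the same coordinates. Their feature vectors can
simply be subtracted.

Existing bounds on such differences have exponents that do not change during
training. In the ODE regime $\alpha=0$, \citet{chizat2025} and
\citet{chaintron2026} bound the hidden-state error by
$O(1/L+\sqrt{N/K}+1/\sqrt N)$ for smooth activations and clipped training.
\citet{gibson2026} show, at fixed residual width, that outputs satisfy a better
bound than hidden states. For diffusive networks with one matrix per block,
\citet{hayou2023} obtain the rate $L^{-1/2}$ at initialization, and
\citet{zhang2026} prove that every step of clipped gradient descent preserves
this rate when the network is linear. One might therefore expect regrouped
features to stay within $O(L^{-1/2})$ of each other.

A different literature suggests otherwise. In random recurrent networks of
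binary neurons, a small decorrelation between two replicas produces one of the
order of its square root \citep{vreeswijk1998,keup2021}, and the gates in a
ReLU backward pass are binary. Counting changed gates is a standard source of
upper bounds in the kernel regime \citep{arora2019}. Gate disagreements also
affect finite-radius sensitivity \citep{li2026} and the relation between SGD
and gradient flow \citep{zhao2026}, and strong sensitivity of early training
has been observed empirically \citep{kwok2025}. We know of no earlier result
in which the depth exponent of a trained network depends on the training step.

\subsection{Our question and main findings}

Do two regroupings of the same weights learn the same features? We answer this
for wide ReLU networks with frozen endpoints, trained by online SGD under the
data assumption~\eqref{eq:data}. At $\alpha>0$, their feature distance has
the exact orders
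\[
L^{-1/2},\quad L^{-1/4},\quad L^{-1/8},\quad L^{-1/16},\quad\ldots
\]
after $0,1,2,3,\ldots$ steps (Theoretical Result~\ref{thm:halving}). This holds
for every positive learning rate and for all finer dyadic regroupings at once,
including the one with a single unit per layer.

These exponents suggest that agreement is lost after about $\log_2\log L$
steps. Proving this requires control of the constants over a growing horizon.
We obtain it when the accumulated learning rate is small
(Theoretical Result~\ref{thm:time}). In that regime the networks separate at
this time, to a distance that no increase of depth removes.

The statistics of each network, taken separately, show none of this at any
fixed step. They have the $O(1/L)$ depth error predicted by \citet{zhou2026}.
The features have the same error when $\alpha=0$
(Theoretical Result~\ref{thm:weak}), so the loss of agreement comes from the
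randomness in depth that positive $\alpha$ retains.

\section{Coupled regroupings and their separation}
\label{sec:results}

Throughout, $K$ and all depths are powers of two, $N,K\to\infty$, and
$N/K\to\alpha\in[0,\infty)$. Inner products on $\R^N$ and $\R^K$ are coordinate
averages, and norms and adjoints refer to them. Hidden unit $j$ sits at depth
$(j-1)/K$, and $\one_E$ restricts a hidden vector to the depths in $E$. At depth
$L$ the layers are the intervals $[\ell/L,(\ell+1)/L)$. We write
$[\lo\tau,\hi\tau)$ for the layer containing $\tau$.

Stack the up-projections in $U\in\R^{K\times N}$ and the transposed
down-projections in $V\in\R^{K\times N}$. The initial matrices $U_0,V_0$ have
independent $\mathcal N(0,1/N)$ entries. The input matrix $W^0$ and the readout
$w\in\R^N$ are standard Gaussian, independent of the rest, and frozen.
Step $t$ uses one input $\mathsf x_t\in\R^{D_{\rm i}}$, embedded as
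$x_t=W^0\mathsf x_t/\sqrt{D_{\rm i}}$. With coupling $\beta>0$, the forward and
backward passes are
\begin{equation}
\label{eq:net}
\begin{aligned}
h_t(\tau)&=x_t+\beta V_t^*\one_{[0,\tau)}u_t,&
z_t(\tau)&=[U_th_t(\lo\tau)](\tau),& u_t&=(z_t)_+,\\
g_t(\tau)&=w+\beta U_t^*\one_{[\tau,1)}q_t,&
r_t(\tau)&=[V_tg_t(\hi\tau)](\tau),& q_t&=\one_{z_t>0}\,r_t.
\end{aligned}
\end{equation}
The output is $f_t=\langle w,h_t(1)\rangle$. A label $y_t=\pm1$ gives the
logistic feedback $\Delta_t=y_t/(1+e^{y_tf_t})$. For a learning rate $\eta>0$
and $\lambda\in[0,1)$, put $\eta_{ts}=\eta(1-\lambda)^{t-1-s}\Delta_s$ for
$s<t$, and $\eta_{tt}=0$. Training is defined by
\begin{equation}
\label{eq:sgd}
\begin{aligned}
[(U_t-U_0)v](\tau)&=\sum_{s<t}\eta_{ts}\,q_s(\tau)\langle h_s(\lo\tau),v\rangle,\\
[(V_t-V_0)v](\tau)&=\sum_{s<t}\eta_{ts}\,u_s(\tau)\langle g_s(\hi\tau),v\rangle .
\end{aligned}
\end{equation}
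For $\lambda=0$ this is plain SGD in the parameterization of \citet{zhou2026}.
In their notation, $(h,z,g,q)=(h^\flat,h^\sharp,g^\flat,g^\sharp)$,
$N=N_\flat$, $\beta=\beta_0$, $\gamma_0=1$ and $\eta=\eta_{\rm eff}$.
A positive $\lambda$ adds weight decay toward the initialization.

Fix a horizon $T\ge1$. We assume that for some $\kappa>0$ the normalized inputs
$e_t=\mathsf x_t/\sqrt{D_{\rm i}}$, $0\le t\le T$, satisfy, in the Euclidean norm,
\begin{equation}
\label{eq:data}
|e_t|\le1,\qquad
\dist\bigl(e_t,\operatorname{span}(e_0,\ldots,e_{t-1})\bigr)^2\ge\kappa,\qquad
e_t\cdot e_{t+1}\ge\kappa\quad(t<T).
\end{equation}
Orthogonal inputs with a common bias coordinate are an example. The assumption
requires $D_{\rm i}>T$. The labels are arbitrary.

We train two networks of depths $L<\tilde L$ from the same weights. Tildes mark
the fields of the second, and $\lo\tau,\hi\tau$ inside such a field refer to its
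own layers. Let $F_t$ be the set of units with
$\one_{z_t>0}\ne\one_{\tilde z_t>0}$, and let $|F_t|$ be their fraction. We measure
\[
D^h_t=\|h_t(1)-\tilde h_t(1)\|,\qquad
D^g_t=\|g_t(0)-\tilde g_t(0)\|,\qquad
D^\phi_t=|F_t|.
\]
A statement holds \emph{for wide networks} if its probability tends to one as
$K\to\infty$, with $L$, $T$ and the data fixed.

\begin{theorem}[Halving law]
\label{thm:halving}
Assume \eqref{eq:data} and $\alpha>0$. There are $c,C>0$, depending only on
$\alpha,\beta,\kappa,\eta,T$, with the following property. For each $L\ge4$,
wide networks satisfy
\begin{equation}
c\,L^{-2^{-t-1}}\ \le\ D^h_t,\ D^\phi_t,\ (D^g_t)^2\ \le\ C\,L^{-2^{-t-1}}
\end{equation}
simultaneously for all $t\le T$ and $\tilde L\in\{2L,4L,\ldots,K\}$.
\end{theorem}

\begin{theorem}[Separation time]
\label{thm:time}
Assume \eqref{eq:data} and $\alpha>0$. There are $\epsilon,c,C>0$, depending
only on $\alpha,\beta,\kappa$, with the following property. If
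\begin{equation}
\label{eq:small}
\eta\sum_{s<T}(1-\lambda)^s\le\epsilon,
\end{equation}
then, for each $L\ge4$, wide networks satisfy
\begin{equation}
\label{eq:time}
c\,\eta^2L^{-2^{-t-1}}\ \le\ D^h_t,\ D^\phi_t,\ (D^g_t)^2\ \le\
e^{C(t+1)^4}L^{-2^{-t-1}}
\end{equation}
simultaneously for all $t\le T$ and $\tilde L\in\{2L,4L,\ldots,K\}$.
\end{theorem}

For fixed $\gamma>0$ and $t\le(1-\gamma)\log_2\log L$, the upper bound in
\eqref{eq:time} tends to zero as $L\to\infty$. For $\log_2\log L\le t\le T$, the
lower bound exceeds $c\eta^2/2$, whatever the value of $L$.
Condition~\eqref{eq:small} covers plain SGD for $\epsilon/\eta$ steps. With decay
and $\eta\le\epsilon\lambda$, it covers every horizon at fixed hyperparameters.

\begin{theorem}[What sliding preserves]
\label{thm:weak}
Assume \eqref{eq:data} and $\alpha\ge0$. Let $O$ be $f_t$,
$\langle h_s(1),h_t(1)\rangle$ or $\langle g_s(0),g_t(0)\rangle$, with
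$s,t\le T$. There are a deterministic $O_\infty$ and a constant
$C=C(\alpha,\beta,\kappa,\eta,T)$ such that, for each $L$, wide networks satisfy
$|O-O_\infty|\le C/L$ simultaneously at all depths $L,2L,\ldots,K$.
If $\alpha=0$, they also satisfy $D^h_t+D^g_t\le C/L$ for all $t\le T$ and
$\tilde L>L$.
\end{theorem}

\section{Reading the results}
\subsection{Why does the exponent halve?}

Informally, suppose the preactivations differ by $\delta$. A fraction of order
$\delta$ of the gates then disagree. Each disagreement changes an entry of $q$
by order one, so $\|q-\tilde q\|$ has order $\sqrt\delta$. If $\alpha=0$, the
residual stream averages this sparse difference and receives only $O(\delta)$.
If $\alpha>0$, the random matrix $U_0^*$ turns it into a Gaussian vector of norm
of order $\sqrt{\alpha\delta}$. The update stores the difference in the weights,
and the next forward pass starts from a distance of order $\eta\sqrt\delta$.

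The difficulty is that all of this happens in reused matrices, whose responses
might cancel the new difference. The proof places the limits of all regroupings
on one probability space (Appendix~\ref{app:limit}). There we follow only the
part of each field that is unpredictable from earlier steps. This part cannot
cancel across depth, and the single response coefficient that carries it to the
next step has a definite sign (Appendix~\ref{app:lower}).

\subsection{Is this what the regrouping experiments see?}

\citet{zhou2026} report logit differences between adjacent regroupings of two
CIFAR-10 networks. Passing from depths $(18,36)$ to $(72,144)$ reduces these
differences by $39\%$ and $34\%$ at initialization, but by only $18\%$ and $8\%$
after ten epochs. A benefit of depth that fades with training is in the spirit
of our results, but it is not a test of them. Those runs use minibatches,
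repeated inputs and finite widths, and they compare logits. A direct test would
record $D^h_t$ or $D^\phi_t$ during the first few updates.

\section{Conclusion}

In the setting studied here, sliding preserves outputs and kernels much more
accurately than it preserves features. The distinction matters whenever two
networks must share coordinates, for example when one reads the activations of
the other.

Our bounds take width to infinity before the coarser depth, and they do not
quantify the width required. We do not treat minibatches, repeated inputs,
trained endpoints or adaptive optimizers. After the separation time we prove
that the distance is at least of order $\eta^2$, but we do not determine its
exact order.

\section*{Reproducibility statement}
The appendices contain the proofs. No numerical experiments were run.

\appendix

\section{Finite-network estimates that do not depend on depth}
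\label{app:finite}

The constants $c,C>0$ may change from line to line. They never depend on the
widths or depths.

\subsection{Sliding as triangular truncation}

For an operator $M$ on hidden vectors, put
$\T_L(M)=\sum_{i>j}\one_{E_i}M\one_{E_j}$, where the $E_i$ are the layers in
order. This map is a contraction in the Hilbert--Schmidt norm. With
$M=\beta\T_L(UV^*)$, equations~\eqref{eq:net} read
\begin{equation}
\label{eq:fixed}
z=Ux+Mu,\qquad r=Vw+M^*q .
\end{equation}

\begin{lemma}
\label{lem:gauss}
With probability tending to one, for all $L\le K$ and all dyadic intervals $E$,
\begin{equation}
\label{eq:op}
\|U_0\|+\|V_0\|\le C,\qquad
\|\one_E\T_L(U_0V_0^*)\one_E\|\le C\sqrt{|E|}+o(1),
\end{equation}
where $C=C(\alpha)$ and the $o(1)$ is uniform.
\end{lemma}

\begin{proof}
A standard Gaussian $m\times n$ matrix has Euclidean operator norm at most
$\sqrt m+\sqrt n+y$ with probability at least $1-e^{-y^2/2}$. This gives the
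first bound. Let $E^-,E^+$ be the two halves of a dyadic interval, with $m$ units
each. Given $V_0$, the block $\one_{E^+}U_0V_0^*\one_{E^-}$ has the law of
$K^{-1/2}GS$, where $G$ is standard Gaussian of size $m\times m$ and
$\|S\|\le\|V_0\|$. By a union bound, all these blocks have norm at most
$C\sqrt{|E^+|}+C\sqrt{(\log K)/K}$. The operator $\one_E\T_L(U_0V_0^*)\one_E$ is
the sum of those blocks that lie in $E$ and have $|E^+|\ge1/L$. Blocks of one
size have disjoint rows and columns, so their sum has the norm of the largest.
Summing over the at most $\log_2K$ sizes proves the claim.
\end{proof}

We work on this event, and assume also $\|x_t\|,\|w\|\le2$. The rest of this
appendix is deterministic and uses only these bounds.

\subsection{One forward and backward pass}

\begin{lemma}
\label{lem:pass}
Let two networks of depths $L\le\tilde L$ have weights within Hilbert--Schmidt
distance $R_0$ of $(U_0,V_0)$, and give them the same input. Put
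\[
\delta=\|U-\tilde U\|_\HS+\|V-\tilde V\|_\HS+\|(\T_{\tilde L}-\T_L)(UV^*)\|.
\]
All their fields have norm at most $C=C(\alpha,\beta,R_0)$, and
\begin{equation}
\label{eq:pass}
\begin{aligned}
\|z-\tilde z\|+\sup_\tau\|h(\tau)-\tilde h(\tau)\|&\le C\delta,\\
\|q-\tilde q\|+\sup_\tau\|g(\tau)-\tilde g(\tau)\|&\le C(\delta+\|\one_Fr\|).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Write $M=M_0+M_1$, with $M_0=\beta\T_L(U_0V_0^*)$ and $\|M_1\|_\HS\le C$.
Cut $[0,1)$ into dyadic intervals of a fixed length so small that
$\|\one_EM_0\one_E\|\le1/4$ on each. Separately, cut it greedily into runs of
layers, each of which is a single layer or satisfies $\|\one_EM_1\|_\HS\le1/4$.
There are at most $C$ runs, and $\one_EM_1\one_E=0$ on a single layer. In the
common refinement, $M$ is block triangular, with at most $C$ blocks per row and
with diagonal blocks of norm at most $1/2$. Block substitution gives
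$\|(1-MS)^{-1}\|+\|(1-M^*S)^{-1}\|\le C$ for every multiplication operator $S$
with $|S|\le1$. The same holds for $\tilde M$.

Since $u=Sz$ and $q=Sr$ with $S=\one_{z>0}$, equation~\eqref{eq:fixed} bounds the
fields. Next, $\|M-\tilde M\|\le C\delta$, and $u-\tilde u=S'(z-\tilde z)$ for
some $|S'|\le1$. Thus
\begin{align*}
z-\tilde z&=(U-\tilde U)x+(M-\tilde M)u+\tilde MS'(z-\tilde z),\\
r-\tilde r&=(V-\tilde V)w+(M-\tilde M)^*q+\tilde M^*(q-\tilde q),\\
q-\tilde q&=(\one_{z>0}-\one_{\tilde z>0})\,r+\one_{\tilde z>0}(r-\tilde r).
\end{align*}
The inverse bounds and \eqref{eq:net} give \eqref{eq:pass}.
\end{proof}

\subsection{Accumulating the updates}

By Lemma~\ref{lem:pass} and $|\Delta_t|\le1$, a gradient update made within
distance $R_0$ of the initialization has Hilbert--Schmidt norm at most
$\eta\,C(\alpha,\beta,R_0)$. By induction on $t$, there is an $R\ge1$ that bounds
all weight displacements and all field norms up to step $T$, at every depth.
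Under \eqref{eq:small} with $\epsilon$ small, the same induction keeps the
displacements below $C\epsilon\le1$. In that case $R$ depends only on
$\alpha,\beta$.

Let $\delta_t$ be the value of $\delta$ at step $t$. With $E$ ranging over the
layers of the coarse network, and the $o(1)$ of \eqref{eq:op}, put
\[
\iota=L^{-1/2}+\max_{s\le T,\,E}\bigl(\|\one_Ez_s\|+\|\one_Er_s\|\bigr)+o(1).
\]
We claim that
\begin{equation}
\label{eq:rec}
\delta_0\le C\iota,\qquad
\delta_{t+1}\le C\bigl(\delta_t+\iota+\|\one_{F_t}r_t\|\bigr),\qquad
\delta_t\le C,
\end{equation}
where $C$ depends only on $\alpha,\beta$ under \eqref{eq:small}.

The operator $(\T_{\tilde L}-\T_L)(U_tV_t^*)$ is the direct sum of the blocks
$\one_E\T_{\tilde L}(U_tV_t^*)\one_E$. Their initial parts have norm at most
$C\iota$ by \eqref{eq:op}. So do their learned parts, because \eqref{eq:sgd}
gives $\|\one_E(U_t-U_0)\|_\HS+\|\one_E(V_t-V_0)\|_\HS\le C\iota$. To compare the
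two updates, note that moving $\tau$ inside a coarse layer changes $h_t(\tau)$
and $g_t(\tau)$ by at most $C\iota$, and that $\Delta_t$ is Lipschitz in $f_t$.
Inserting \eqref{eq:pass} in \eqref{eq:sgd} now proves \eqref{eq:rec}.

\section{A common population description of all regroupings}
\label{app:limit}

We represent the initial matrices by bounded operators, in the spirit of
\citet{yang2023}. For a single network, the resulting equations are a form of the
dynamical mean-field equations of \citet{bordelon2022} and \citet{zhou2026}.
The operators also specify the joint law of different regroupings.

\subsection{The operators}

Take two probability spaces $\Omega_\flat,\Omega_\sharp$, each generated by
independent standard Gaussians. Each has countably many variables of type $1$ and
of type $2$ at every \emph{level} $-1,0,\ldots,T$. The space $\Omega_\flat$ has one
more variable at each level. At level $-1$ it is $w$. Cholesky factorization
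builds $x_t$ from the extra variables at levels $0,\ldots,t$, so that
$\E[x_sx_t]=e_s\cdot e_t$.

Residual fields belong to $\mathcal H=L^2(\Omega_\flat)$, and hidden fields to
$\mathcal K=L^2([0,1)\times\Omega_\sharp)$. The fraction $|F|$ becomes product
measure. On either space, let $\F_t$ be generated by the levels up to $t$, and let
$\E_t$ be the conditional expectation, taken at each depth. Put
$\Pi_t=\E_t-\E_{t-1}$ and $\Pi_{-1}=\E_{-1}$. By \eqref{eq:data},
$\|\Pi_tx_t\|^2\ge\kappa$.

For $i=1,2$, define linear isometries $J_i:\mathcal H\to L^2(\Omega_\sharp)$ and
$I_i:\mathcal K\to\mathcal H$ by sending an orthonormal basis of the range of each
$\Pi_t$ to distinct variables of type $i$ and level $t$. These maps commute with
the $\Pi_t$. Their ranges are Gaussian, and different types are independent.
Regarding $J_iv$ as constant in depth, set
\begin{equation}
U_0=J_1+\sqrt\alpha\,I_1^*,\qquad V_0=J_2+\sqrt\alpha\,I_2^* .
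\end{equation}
Equations \eqref{eq:net}--\eqref{eq:sgd} now define a \emph{population network}
of every depth on the same spaces.

Since $I_1^*I_2=0$ and $\|\one_EJ_i\|=\sqrt{|E|}$, we have
$\|\one_{E^+}U_0V_0^*\one_{E^-}\|\le C\sqrt{|E^+|}$. Hence \eqref{eq:op} holds
without the $o(1)$, and all of Appendix~\ref{app:finite} applies to population
networks.

\subsection{Response equations}

At a given depth $\tau$, write $\hat z_t=J_1h_t(\lo\tau)$ and
$\hat r_t=J_2g_t(\hi\tau)$. These are two independent centered Gaussian vectors,
with covariances $\Phi_{ts}=\langle h_t(\lo\tau),h_s(\lo\tau)\rangle$ and
$G_{ts}=\langle g_t(\hi\tau),g_s(\hi\tau)\rangle$. At step $t$, put
$\zeta=\Phi^{-1}\hat z$, using the indices $0,\ldots,t$.

\begin{lemma}
\label{lem:response}
The fields at step $t$ are $\F_t$-measurable, $\det\Phi\ge\kappa^{t+1}$, and
\begin{equation}
\label{eq:hidden}
z_t=\hat z_t+\sum_{s<t}a_{ts}q_s,\qquad
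r_t=\hat r_t+\sum_{s\le t}b_{ts}u_s,
\end{equation}
\begin{equation}
\label{eq:residual}
\begin{aligned}
h_t(\tau)&=x_t+\beta\sqrt\alpha\,I_2(\one_{[0,\tau)}u_t)
 +\beta\int_0^\tau\sum_{s<t}A_{ts}(\sigma)g_s(\hi\sigma)\,d\sigma,\\
g_t(\tau)&=w+\beta\sqrt\alpha\,I_1(\one_{[\tau,1)}q_t)
 +\beta\int_\tau^1\sum_{s\le t}B_{ts}(\sigma)h_s(\lo\sigma)\,d\sigma .
\end{aligned}
\end{equation}
Repeated substitution in \eqref{eq:residual} writes each residual field $v$ as
\begin{equation}
\label{eq:coef}
v=X[v]+\sqrt\alpha\,I_1\Bigl(\sum_sm_s[v]\,q_s\Bigr)
 +\sqrt\alpha\,I_2\Bigl(\sum_sn_s[v]\,u_s\Bigr),
\end{equation}
with $X[v]\in\operatorname{span}(w,x_0,\ldots,x_T)$ and deterministic functions
$m_s[v],n_s[v]$ of depth. The coefficients are
\begin{equation}
\label{eq:ab}
a_{ts}(\tau)=\alpha\,m_s[h_t(\lo\tau)](\tau)+\eta_{ts}\Phi_{ts},\qquad
b_{ts}(\tau)=\alpha\,n_s[g_t(\hi\tau)](\tau)+\eta_{ts}G_{ts},
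\end{equation}
\begin{equation}
\label{eq:AB}
\begin{aligned}
A_{ts}&=\eta_{ts}\E[u_tu_s]+a_{ts}\P(z_s>0,\,z_t>0)
 +\sum_{s<j<t}a_{js}\E[u_t\one_{z_s>0}\zeta_j],\\
B_{ts}&=\eta_{ts}\E[q_tq_s]+\E[q_t\zeta_s].
\end{aligned}
\end{equation}
Moreover,
\begin{equation}
\label{eq:innov}
\begin{aligned}
\Pi_th_t(\tau)&=\Pi_tx_t+\beta\sqrt\alpha\,I_2(\one_{[0,\tau)}\Pi_tu_t),\\
I_1^*\Pi_tg_t(\tau)&=\beta\sqrt\alpha\,\one_{[\tau,1)}\Pi_tq_t .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
We follow the order of computation, layer by layer. All operations at step $t$
preserve $\F_t$-measurability. The terms containing $\eta_{ts}$ come directly
from \eqref{eq:sgd}. For $v$ as in \eqref{eq:coef},
\[
U_0v=J_1v+\alpha\sum_sm_s[v]q_s,\qquad V_0v=J_2v+\alpha\sum_sn_s[v]u_s,
\]
which gives \eqref{eq:hidden} and \eqref{eq:ab}. Applying $\Pi_t$ to
\eqref{eq:residual} gives \eqref{eq:innov}. In particular
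$\|\Pi_th_t(\tau)\|^2\ge\kappa$, and Gram--Schmidt bounds $\det\Phi$.

It remains to compute $J_1^*q_t$ and $J_2^*u_t$ at one depth. Both $q_t$ and
$u_t$ are functions of $(\hat z,\hat r)$. Gaussian regression gives
$J_1^*q_t=\sum_s\E[q_t\zeta_s]h_s(\lo\tau)$. For $J_2^*u_t$, condition on
$\hat r=\rho$. Then $\hat z=z-a\,q(z,\rho)$, where
\[
q_s(z,\rho)=\one_{z_s>0}\Bigl(\rho_s+\sum_{j\le s}b_{sj}(z_j)_+\Bigr).
\]
This bijection translates each coordinate by a function of the earlier ones, so
it preserves Lebesgue measure. With $p_\Phi$ the $\mathcal N(0,\Phi)$ density,
the conditional density of $z$ is therefore
\begin{equation}
\label{eq:density}
p_\Phi\bigl(z-a\,q(z,\rho)\bigr).
\end{equation}
For fixed $z$ this is smooth in $\rho,a,b,\Phi$. We may differentiate under the
integral, because $|z|\le C(|\hat z|+|\rho|)$ locally uniformly in $a,b$.
The derivative in $\rho_s$ multiplies \eqref{eq:density} by
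$\one_{z_s>0}\sum_{j>s}a_{js}\zeta_j$. Gaussian integration by parts in $\hat r$,
which does not need $G$ to be invertible, gives
\[
J_2^*u_t=\sum_{s<t}g_s(\hi\tau)\sum_{s<j\le t}a_{js}\E[u_t\one_{z_s>0}\zeta_j].
\]
For $j=t$, integration by parts in $\hat z_t$ turns the expectation into
$\P(z_s>0,z_t>0)$. This proves \eqref{eq:residual} and \eqref{eq:AB}.
\end{proof}

We will often use the following consequence. Given $\F_{t-1}$, the
preactivations $z_t,\tilde z_t$ at one depth are jointly Gaussian. Their centered
parts are $J_1\Pi_th_t(\lo\tau)$ and $J_1\Pi_t\tilde h_t(\lo\tau)$, so their
variances lie in $[\kappa,R^2]$.

\subsection{Growth of the responses}

\begin{lemma}
\label{lem:growth}
Up to step $T$ and at every depth, the coefficients $a,b,A,B,m,n$ and the
$L^4(\Omega_\sharp)$ norms of $z_t,r_t$ are bounded by $\Lambda=e^{C(T+1)^4}$.
Here $C$ depends only on $\alpha,\beta,\kappa,R$ and an upper bound for $\eta$.
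\end{lemma}

\begin{proof}
The determinant bound gives $\|\Phi^{-1}\|\le((T+1)R^2)^T\kappa^{-T-1}$.
By Cauchy--Schwarz, some $\Gamma=e^{C(T+1)^2}$ thus exceeds $T+1$, the fixed
constants, all $\E\zeta_j^2$, and all $\int_0^1|B_{ts}|$.

We induct on the lag $t-s$. Let $\mathsf m_k\ge1$ be the least bound, over
$0\le t-s\le k$, for $\sup|a_{ts}|$ and $\int|A_{ts}|$ (when $s<t$) and for the
functions $m_s,n_s$ of all $h_t(\tau),g_t(\tau)$. At lag zero,
\begin{equation}
\label{eq:lagzero}
m_t[h_t(\tau)]=0,\qquad n_t[h_t(\tau)]=\beta\one_{[0,\tau)},\qquad
m_t[g_t(\tau)]=\beta\one_{[\tau,1)},
\end{equation}
and $|n_t[g_t(\tau)]|\le\beta^2\Gamma$. So $\mathsf m_0\le\Gamma^2$.

Let $t-s=k\ge1$, and put
$\Sigma_k=\max(\mathsf m_{k-1},\max_{0<i<k}\mathsf m_i\mathsf m_{k-i})$.
Equations \eqref{eq:AB}, \eqref{eq:residual} and \eqref{eq:lagzero} give
\[
\int_0^\tau|A_{ts}|\le\int_0^\tau|a_{ts}|+\Gamma^C\Sigma_k,\qquad
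|m_s[h_t(\tau)]|\le\beta^2\int_0^\tau|A_{ts}|+\Gamma^C\Sigma_k .
\]
By \eqref{eq:ab}, $|a_{ts}(\tau)|\le\alpha\beta^2\int_0^\tau|a_{ts}|+\Gamma^C\Sigma_k$.
Gr\"onwall's inequality bounds $a_{ts}$, and hence $\int|A_{ts}|$, by
$\Gamma^C\Sigma_k$. The two lines of \eqref{eq:residual} then give the same bound
for the coefficients of $h_t$ and of $g_t$, in that order. Thus
$\mathsf m_k\le\Gamma^C\Sigma_k$, and by induction
$\mathsf m_k\le\Gamma^{(C+2)(2k-1)}$.

It follows that $a,b,m,n$ are at most $e^{C(T+1)^3}$. Applying the triangle
inequality to the $2T+2$ equations \eqref{eq:hidden} in turn bounds the $L^4$
norms. Finally, \eqref{eq:AB} bounds $A$ and $B$ pointwise.
\end{proof}

\subsection{Convergence at fixed depths}

\begin{lemma}
\label{lem:conv}
Fix finitely many depths, and train the networks from the same weights. The joint
empirical law of the residual coordinates at the layer boundaries converges to
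its population law, in probability and in the quadratic Wasserstein distance
$W_2$. So does the joint empirical law of the hidden coordinates in each finest
layer.
\end{lemma}

\begin{proof}
We use Gaussian conditioning \citep{bayati2011,yang2021}. Cut $U_0,V_0$ into
blocks $Y=\one_EU_0$ (type $1$) and $Y=\one_EV_0$ (type $2$) along the finest
layers. Training is a finite sequence of operations of three kinds: linear
combinations whose coefficients are continuous functions of earlier inner
products; the coordinatewise maps $z_+$ and $\one_{z>0}r$; and products with a
block or its adjoint.

The coordinatewise maps have linear growth and are continuous off $\{z=0\}$,
which has population probability zero. So the first two kinds preserve $W_2$
convergence. For the same reason, and because the blocks are bounded, an $o(1)$
error in norm remains $o(1)$ under all three kinds.

Suppose $Y$ has been applied to vectors spanning $\mathcal X$, and $Y^*$ to
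vectors spanning $\mathcal Q$. If the population version of a new argument is a
linear combination of earlier ones, replace the product by that combination of
earlier products, at a cost of $o(1)$. We may thus assume that the Gram matrices
of the arguments have invertible limits. By linearity it suffices to treat
$v\perp\mathcal X$ and $q\perp\mathcal Q$. Given the past, the compression of $Y$
to $\mathcal X^\perp\to\mathcal Q^\perp$ keeps its Gaussian law. So, up to $o(1)$,
$Yv$ is a fresh Gaussian vector with coordinate variance $\|v\|^2$, plus the
element of $\mathcal Q$ determined by
$\langle Yv,q'\rangle=\langle v,Y^*q'\rangle$ for $q'\in\mathcal Q$. Likewise
$Y^*q$ is a fresh Gaussian vector with variance $(N/K)\|q\|^2$, plus the element
of $\mathcal X$ determined by adjointness.

The population blocks obey the same two rules. Inductively, the hidden variables
on $E$ are functions of the $J_iv'$, with $v'$ an earlier argument of the type-$i$
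block on $E$. The residual variables are linear combinations of $w$, the $x_s$,
and the $I_iq'$, with $q'$ an earlier argument of the adjoint of a type-$i$ block.
Hence $J_iv$ is a fresh Gaussian and $\one_EI_i^*v\in\mathcal Q$, while $I_iq$ is
a fresh Gaussian and $J_i^*q\in\mathcal X$. The law of large numbers completes
the induction.
\end{proof}

\section{The upper bound for population networks}
\label{app:upper}

\subsection{Four facts about a Gaussian pair}

\begin{lemma}
\label{lem:pair}
Let $Z,\tilde Z$ be jointly Gaussian, with means $\mu,\tilde\mu$ and variances in
$[\kappa,R^2]$. Put $\varsigma^2=\Var(Z\mid\tilde Z)$ and
$F=\{\one_{Z>0}\ne\one_{\tilde Z>0}\}$. Then
\begin{enumerate}
\item[(i)] $\P(F)\le C(\kappa)\,\|Z-\tilde Z\|_{L^2}$.
\end{enumerate}
If $|\mu|,|\tilde\mu|\le R'$, then with $c=c(\kappa,R,R')>0$,
\begin{enumerate}
\item[(ii)] $\P(F)\ge c\,\varsigma$;
\item[(iii)] $\Var(Z_+-\tilde Z_+)\ge c\,(\varsigma^2+(\mu-\tilde\mu)^2)$;
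\item[(iv)] $\Var(\rho\one_{Z>0}+bZ_+)\ge c\,(\rho^2+b^2)$ for all real $\rho,b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Below, $\xi$ is a standard Gaussian. For (i), write $Z=\mu+\sigma\xi$ and
$Z-\tilde Z=\ell\xi+Y$, with $Y$ independent of $\xi$. Put
$d^2=\ell^2+\E Y^2$. On $F$ we have $|Z|\le|Z-\tilde Z|$, so $|Z|\le2|Y|$ or
$|Z|\le2d|\xi|$. The first event has probability at most $C\E|Y|$. Splitting
according to $k-1\le|\xi|<k$ bounds the second by
$\sum_{k\ge1}Cdk\,e^{-(k-1)^2/2}$.

Next put $\varsigma_0=\min(\varsigma,\sqrt{\kappa/2})\ge c\varsigma$. In law,
$Z=\nu+\varsigma_0\xi$, where $\xi$ is independent of $(\nu,\tilde Z)$ and $\nu$
is Gaussian with mean $\mu$ and variance in $[\kappa/2,R^2]$. Then
$\P(F)\ge\P(\xi>1)\P(|\nu|\le\varsigma_0)$, which is (ii). On $\{\nu\ge0\}$, the
variable $\varsigma_0\xi_+=(Z_+-\nu)_+$ is a $1$-Lipschitz function of $Z_+$.
Conditioning on $(\nu,\tilde Z)$ therefore gives
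$\Var(Z_+-\tilde Z_+)\ge\P(\nu\ge0)\varsigma_0^2\Var\xi_+$.

For the other half of (iii), recall that the monotone coupling maximizes
covariance. With $\tilde\sigma^2=\Var\tilde Z$, the variance is thus at least that of
$\psi(\xi)=(\mu+\sigma\xi)_+-(\tilde\mu+\tilde\sigma\xi)_+$. Put
$y=R'/\sqrt\kappa$. The function $\psi$ vanishes below $-y$ and is affine above
$y$. Writing the variance with two independent copies of $\xi$,
\[
\Var\psi\ge\P(\xi<-y)\,
\E\bigl[(\mu-\tilde\mu+(\sigma-\tilde\sigma)\xi)^2;\ \xi>y\bigr]
\ge c(\mu-\tilde\mu)^2 .
\]
Finally, $1,\one_{Z>0},Z_+$ are linearly independent, so (iv) follows by
compactness in $(\mu,\sigma)$.
\end{proof}

\subsection{At most one square root per step}

Apply (i) given $\F_{t-1}$ and integrate. This gives
\begin{equation}
\label{eq:flips}
|F_t|\le C\|z_t-\tilde z_t\|.
\end{equation}
The variable $\rho=r_t-b_{tt}u_t$ is independent of $(z_t,\tilde z_t)$ given
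$\F_{t-1}$, because at level $t$ it involves only type $2$ and they involve only
type $1$. On $F_t$ we have $u_t\le|z_t-\tilde z_t|$. By (i), Cauchy--Schwarz and
Lemma~\ref{lem:growth},
\[
\|\one_{F_t}r_t\|^2
\le C\int_0^1\E\Bigl[\rho^2\bigl(\E_{t-1}|z_t-\tilde z_t|^2\bigr)^{1/2}\Bigr]d\tau
 +2\Lambda^2\|z_t-\tilde z_t\|^2
\le\Lambda^C\|z_t-\tilde z_t\|.
\]
Lemma~\ref{lem:growth} also gives $\iota\le3\Lambda L^{-1/2}$. By \eqref{eq:pass}
and \eqref{eq:rec}, the numbers $\bar\delta_t=\delta_t+L^{-1/2}$ satisfy
$\bar\delta_0\le\Lambda^CL^{-1/2}$ and
$\bar\delta_{t+1}\le\Lambda^C\bar\delta_t^{1/2}$. Hence
$\bar\delta_t\le\Lambda^{2C}L^{-2^{-t-1}}$. Using \eqref{eq:pass} and
\eqref{eq:flips} once more,
\begin{equation}
\label{eq:upper}
D^h_t,\ D^\phi_t,\ (D^g_t)^2\le\Lambda^CL^{-2^{-t-1}}.
\end{equation}
Under \eqref{eq:small}, $R$ does not depend on $T$. Stopping training at step $t$
then gives the upper bound in \eqref{eq:time}.

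\section{The lower bound for population networks}
\label{app:lower}

Assume $\alpha>0$ and $\tilde L\ge2L\ge8$. In this appendix the constants may
depend on $\alpha,\beta,\kappa,\eta,T$. Under \eqref{eq:small} they depend only on
$\alpha,\beta,\kappa$, and Lemma~\ref{lem:growth} is not used.

\subsection{Two nondegeneracy conditions}

\begin{lemma}
\label{lem:nondeg}
There are $c>0$ and $\tau_0\in(0,1/4]$ such that a population network of any depth
satisfies
\begin{equation}
\label{eq:nondeg}
\langle h_t(\tau),h_{t+1}(\tau)\rangle\ge\kappa/2\quad(\tau\le\tau_0,\ t<T),
\qquad \|\one_{[1/2,1)}\Pi_tq_t\|\ge c\quad(t\le T).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Fixed horizon.} Lemma~\ref{lem:growth} and \eqref{eq:net} give
$\|h_t(\tau)-x_t\|\le C\sqrt\tau$ and $\|g_t(\tau)-w\|\le C\sqrt{1-\tau}$.
The first claim follows from \eqref{eq:data}. For the second, fix a depth and
consider the event
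\[
\{\hat z_s\le0\text{ for all }s<t\}\cap\{|\E_{t-1}\hat z_t|\le R'\}.
\]
It belongs to $\F_{t-1}$ and is independent of the variables of type $2$. Since
$c\preceq\Phi\preceq C$, it has probability at least $c$ for a large constant
$R'$. On it, \eqref{eq:hidden} gives $u_s=q_s=0$ for $s<t$, so $z_t=\hat z_t$ and
$q_t=\hat r_t\one_{z_t>0}+b_{tt}u_t$. Condition on $\F_{t-1}$ and $\hat r_t$, and
apply Lemma~\ref{lem:pair}(iv). We obtain
$\E(\Pi_tq_t)^2\ge c\|g_t(\hi\tau)\|^2$. The right side is bounded below on a
fixed interval ending at $1$.

\emph{Under \eqref{eq:small}.} Mark with $\circ$ the untrained network
($\eta=0$) of the same depth. By \eqref{eq:ab}--\eqref{eq:AB} and induction over
layers, it has $a=A=0$. It also has $b=B=0$, by induction from the last layer:
if $b=0$ in a layer, then $q_t^\circ=\one_{\hat z_t>0}\hat r_t$, so
$\E[q^\circ_t\zeta_s]=0$. Now \eqref{eq:residual} and $u^\circ\ge0$ give
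$\langle h_t^\circ(\tau),h^\circ_{t+1}(\tau)\rangle\ge\kappa$ and
$\|g_t^\circ(\tau)\|\ge1$. Applying (iv) on $\{|\E_{t-1}\hat z_t|\le2R\}$ gives
$\E(\Pi_tq_t^\circ)^2\ge c$ at every depth.

Use Lemma~\ref{lem:pass} with the untrained network first and the trained one
second, so that $\delta\le C\epsilon$. The proof of \eqref{eq:flips} applies to
this pair, and $r_t^\circ$ is Gaussian at each depth. Hence
$\|\one_Fr_t^\circ\|\le C|F|^{1/4}\le C\epsilon^{1/4}$. It follows that
$\|h_t(\tau)-h_t^\circ(\tau)\|\le C\epsilon$ and
$\|q_t-q_t^\circ\|\le C\epsilon^{1/4}$. For small $\epsilon$, both claims hold
with $\tau_0=1/4$.
\end{proof}

We now follow two quantities:
\[
d_t=\|\one_{[0,1/4)}\Pi_t(u_t-\tilde u_t)\|,\qquad
p_t=|F_t\cap\{1/4\le\tau<1/2\}|.
\]
To apply Lemma~\ref{lem:pair} we need bounded conditional means. By Chebyshev's
inequality,
\begin{equation}
\label{eq:cheb}
\bigl|\{\max(|\E_{t-1}z_t|,|\E_{t-1}\tilde z_t|)>R'\}\bigr|\le2R^2/R'^2 .
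\end{equation}

\subsection{From features to gates}

At depth $\tau$, put $v=\Pi_th_t(\lo\tau)$ and $\tilde v=\Pi_t\tilde h_t(\lo\tau)$.
Given $\F_{t-1}$, the pair $(z_t,\tilde z_t)$ has
$\varsigma=\min_\gamma\|v-\gamma\tilde v\|$. By \eqref{eq:innov}, $v$ and
$\tilde v$ share the orthogonal component $\Pi_tx_t$. The minimizer therefore has
$\sqrt\kappa\,|1-\gamma|\le\varsigma$, and
\begin{equation}
\label{eq:angle}
\|v-\tilde v\|\le\varsigma+R|1-\gamma|\le C\varsigma .
\end{equation}
For $\tau\ge1/4$, \eqref{eq:innov} gives $\|v-\tilde v\|\ge\beta\sqrt\alpha\,d_t$.
Take $R'=4R$ in \eqref{eq:cheb} and apply (ii). Together with \eqref{eq:innov} at
$\tau=1$, this gives
\begin{equation}
\label{eq:stepone}
D^\phi_t\ge p_t\ge c\,d_t,\qquad D^h_t\ge c\,d_t .
\end{equation}

The initial value is obtained in the same way. At $t=0$ the two conditional means
are centered Gaussians of variance at most $R^2$. At each depth, both are thus at
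most $2R$ in absolute value with probability at least $1/2$. By (iv),
$\E(\Pi_0\tilde u_0)^2\ge c$ at each depth. If $\tau$ is in the second half of a
coarse layer, then $\tilde v$ contains the increment over the first half, and $v$
does not. So $\|v-\tilde v\|^2\ge c/L$ for half of all depths. By
\eqref{eq:angle} and (iii),
\begin{equation}
\label{eq:seed}
d_0\ge cL^{-1/2}.
\end{equation}

\subsection{From gates to the backward stream}

By \eqref{eq:innov} and \eqref{eq:nondeg}, both $\|\Pi_tg_t(\sigma)\|$ and
$\|\Pi_t\tilde g_t(\sigma)\|$ are at least some $c_0>0$ for $\sigma\le1/2$.
Let $\mathcal G$ be generated by all variables on $\Omega_\sharp$ except those of
type $2$ and level $t$. At each depth $\sigma$, $z_t$ is $\mathcal G$-measurable,
and \eqref{eq:hidden} gives
\begin{equation}
\label{eq:qsplit}
q_t=\one_{z_t>0}\,J_2\Pi_tg_t(\hi\sigma)+(\mathcal G\text{-measurable}).
\end{equation}
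The same holds for $\tilde q_t$. Since $\F_{t-1}\subset\mathcal G$, for
$\sigma\in[1/4,1/2)$ and real $\gamma$,
\begin{align*}
\E\bigl(\Pi_t(q_t-\gamma\tilde q_t)\bigr)^2
&\ge\E\Var(q_t-\gamma\tilde q_t\mid\mathcal G)\\
&\ge c_0^2\bigl(\P(z_t>0\ge\tilde z_t)+\gamma^2\,\P(\tilde z_t>0\ge z_t)\bigr).
\end{align*}
Let $\tau,\tau'\le1/4$. Integrating over $\sigma$ and using \eqref{eq:innov},
\[
\|\Pi_tg_t(\tau)-\gamma\Pi_t\tilde g_t(\tau')\|^2\ge c\min(1,\gamma^2)\,p_t .
\]
If $|\gamma|\le c_0/(2R)$, the left side is also at least $c_0^2/4$. As $p_t\le1$,
\begin{equation}
\label{eq:steptwo}
\dist\bigl(\Pi_tg_t(\tau),\ \R\,\Pi_t\tilde g_t(\tau')\bigr)^2\ge c\,p_t
\qquad(\tau,\tau'\le1/4).
\end{equation}
In particular, $(D^g_t)^2\ge c\,p_t$.

\subsection{From the backward stream to the next features}

Let $t<T$ and write $a=a_{t+1,t}$. By \eqref{eq:residual} and \eqref{eq:lagzero},
$m_t[h_{t+1}(\lo\tau)](\tau)=\beta^2\int_0^{\lo\tau}A_{t+1,t}$. The sum over $j$ in
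\eqref{eq:AB} is empty at lag one, so
\begin{equation}
\frac{a(\tau)}{\eta\Delta_t}=\Phi_{t+1,t}(\tau)+\alpha\beta^2\int_0^{\lo\tau}
\Bigl(\E[u_{t+1}u_t]+\frac{a(\sigma)}{\eta\Delta_t}\,\P(z_t>0,\,z_{t+1}>0)\Bigr)d\sigma .
\end{equation}
By \eqref{eq:nondeg} and induction over layers, the right side is at least
$\kappa/2$ for $\tau<\tau_0$. Since $|\Delta_t|\ge(1+e^R)^{-1}$, we have
$|a(\tau)|\ge c\eta$ on this interval.

Fix $\tau<\tau_0$, and put $\mu=\E_tz_{t+1}$ and $\tilde\mu=\E_t\tilde z_{t+1}$.
By \eqref{eq:hidden}, both $\mu-aq_t$ and $\tilde\mu-\tilde a\tilde q_t$ are
$\mathcal G$-measurable. Write $J_2\Pi_tg_t(\hi\tau)$ as a multiple of
$J_2\Pi_t\tilde g_t(\hi\tau)$ plus $\omega\xi$, where $\xi$ is a standard Gaussian
independent of that variable and of $\mathcal G$. By \eqref{eq:steptwo},
$\omega^2\ge cp_t$. Equation \eqref{eq:qsplit} gives
\[
\mu-\tilde\mu=\mu_0+a\,\omega\,\one_{z_t>0}\,\xi,
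\qquad\xi\text{ independent of }(\mu_0,z_t).
\]
Given $z_t>0$, we therefore have $|\mu-\tilde\mu|\ge c\eta\sqrt{p_t}$ with
probability at least $1/2$.

By \eqref{eq:cheb}, $|\E_{t-1}z_t|$ is bounded by a constant on at least half of
$[0,\tau_0)\times\Omega_\sharp$. The conditional variance is at least $\kappa$, so
$|\{\tau<\tau_0,\ z_t>0\}|\ge c$. Hence $|\mu-\tilde\mu|\ge c\eta\sqrt{p_t}$ on a
subset of $\{\tau<\tau_0\}$ of measure at least some $c_1>0$. Choose $R'$ so that
\eqref{eq:cheb} at step $t+1$ removes at most $c_1/2$. Applying (iii) given $\F_t$
on the remainder, and then \eqref{eq:stepone}, gives
\begin{equation}
d_{t+1}^2\ge c\,\eta^2p_t\ge c\,\eta^2d_t .
\end{equation}
With $\theta=\min(1,c\eta^2)$, induction yields $d_t\ge\theta\,d_0^{2^{-t}}$.
By \eqref{eq:stepone}, \eqref{eq:seed} and \eqref{eq:steptwo},
\begin{equation}
\label{eq:lower}
D^h_t,\ D^\phi_t,\ (D^g_t)^2\ge c\min(1,\eta^2)\,L^{-2^{-t-1}} .
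\end{equation}

\section{Macroscopic quantities and the return to finite networks}
\label{app:weak}

Here $T$ is fixed, $\alpha\ge0$, and constants may depend on $T$.

\subsection{Depth error of the population statistics}

\begin{lemma}
\label{lem:weak}
For population networks of depths $L\le\tilde L$, the quantities
$\Phi,G,a,b,A,B$, the outputs, the inner products
$\langle h_s(\tau),h_t(\tau)\rangle$ and $\langle g_s(\tau),g_t(\tau)\rangle$, and the
coefficients $X,m,n$ of $h_t(\tau),g_t(\tau)$ differ by at most $C/L$, uniformly in
depth.
\end{lemma}

\begin{proof}
\emph{Hidden averages are Lipschitz.} By Lemma~\ref{lem:growth}, $(\Phi,G,a,b)$
stays in a bounded convex set on which $\Phi\succeq c$ and $G\succeq0$. By
\eqref{eq:density}, each expectation in \eqref{eq:AB}, and also $\E u_t^2$, has the
form
\[
\E_{\rho\sim\mathcal N(0,G)}\int P\cdot p_\Phi\bigl(z-a\,q(z,\rho)\bigr)\,dz,
\]
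with $P$ a polynomial in $z,z_+,\one_{z>0},\rho,a,b,\Phi^{-1}$. Derivatives of the
inner integral in $\rho,a,b,\Phi$ have the same form, so they grow polynomially in
$\rho$. By Gaussian interpolation, a derivative in $G$ is an average of second
derivatives in $\rho$. These expectations are therefore Lipschitz in $(\Phi,G,a,b)$.

\emph{Rounding costs $O(1/L)$.} By \eqref{eq:coef},
\begin{equation}
\label{eq:inner}
\langle v,v'\rangle=\langle X[v],X[v']\rangle+\alpha\int_0^1\sum_{s,j}
\bigl(m_s[v]m_j[v']\,\E[q_sq_j]+n_s[v]n_j[v']\,\E[u_su_j]\bigr)d\sigma .
\end{equation}
Move $\tau$ inside a coarse layer. By \eqref{eq:residual}, the coefficients of
$h_t(\tau)$ and $g_t(\tau)$ change by $O(1/L)$ uniformly, except for the two
indicators in \eqref{eq:lagzero}, which change only on that layer. The pointwise
evaluations in \eqref{eq:ab} do not involve these indicators. In
\eqref{eq:residual} and \eqref{eq:inner} they are integrated, and the change affects
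only a set of $\sigma$ of length $1/L$. So exchanging the two networks' roundings
$\lo\tau,\hi\tau$ costs $O(1/L)$ in each equation.

\emph{Induction over passes.} Assume the claim for all passes before the forward
pass at step $t$. Let $\mathcal E(\tau)$ be the largest difference between the two
networks among the new entries $\Phi_{ts}(\tau)$ and $a_{ts}(\tau)$. Then $A_{ts}$
and $\E[u_tu_s]$ differ at depth $\sigma$ by at most $C(1/L+\mathcal E(\sigma))$.
By \eqref{eq:residual}, the coefficients of $h_t(\tau)$ differ by at most
$C/L+C\int_0^\tau\mathcal E$. In \eqref{eq:inner}, the new averages $\E[u_tu_j]$
occur only at depths below $\tau$, by \eqref{eq:lagzero}. Together with
\eqref{eq:ab}, this gives
\[
\mathcal E(\tau)\le C/L+C\int_0^\tau\mathcal E(\sigma)\,d\sigma,
\]
so $\mathcal E\le C/L$. The bound passes to $f_t=\langle w,X[h_t(1)]\rangle$ and to
$\Delta_t$. For the backward pass, the new entries are $G_{ts},b_{ts}$ and the new
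averages are $B_{ts},\E[q_tq_s]$. By \eqref{eq:residual} and \eqref{eq:lagzero},
these occur only at depths above $\tau$. The same argument applies with $\int_\tau^1$.
\end{proof}

The population values of $O$ are therefore Cauchy along dyadic depths, and lie
within $C/L$ of their limit $O_\infty$. If $\alpha=0$, each residual field equals its
part $X$, so Lemma~\ref{lem:weak} also gives $D^h_t+D^g_t\le C/L$.

\subsection{All finer regroupings at once}

Lemma~\ref{lem:conv} covers fixed depths only. To reach $\tilde L=K$, we compare a
finite network of fixed depth $L_1$ with all finite networks of depth at least $L_1$,
using \eqref{eq:rec}.

Fix $\gamma\in(0,1)$. The population preactivations have bounded density. By
Lemmas~\ref{lem:growth} and \ref{lem:conv}, with probability tending to one the
depth-$L_1$ network satisfies
\[
\iota\le CL_1^{-1/2},\qquad |\{|z_t|\le\gamma\}|\le C\gamma,\qquad
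\|r_t\one_{|r_t|>\gamma^{-1/4}}\|^2\le C\sqrt\gamma,
\]
with $C$ independent of $L_1$ and $\gamma$. These events do not involve the finer
network. On them, $\delta_t\le\gamma^{3/2}$ implies
\[
|F_t|\le C\gamma+\gamma^{-2}\|z_t-\tilde z_t\|^2\le C\gamma,\qquad
\|\one_{F_t}r_t\|^2\le C\sqrt\gamma .
\]
By \eqref{eq:rec}, $\delta_0\le CL_1^{-1/2}$, and $\delta_t\le\gamma^{3/2}$ implies
$\delta_{t+1}\le C(\gamma^{1/4}+L_1^{-1/2})$. Given a tolerance $\varepsilon'>0$,
choose values $\gamma_T,\ldots,\gamma_0$ successively small, and then $L_1$ large.
With probability tending to one, \eqref{eq:pass} then shows that every network of
depth between $L_1$ and $K$ is within $\varepsilon'$ of the depth-$L_1$ network in
$D^h_t$, $D^g_t$ and $D^\phi_t$, for all $t\le T$.

\begin{proof}[Proof of Theoretical Results~\ref{thm:halving}--\ref{thm:weak}]
For population networks, the statements are \eqref{eq:upper}, \eqref{eq:lower} and
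Lemma~\ref{lem:weak}. Fix $L$ and $T$. Take $\varepsilon'$ to be a sufficiently small
multiple of the smallest bound to be proved, and choose $L_1\ge2L$ as above.
Lemma~\ref{lem:conv} transfers the population bounds to the finitely many depths up
to $L_1$. This includes $D^\phi_t$, because population preactivations have no atom at
zero. Each of the three distances satisfies the triangle inequality, and $O$ is
Lipschitz in the bounded fields. The bounds therefore extend to all depths up to $K$.
The constants change only by an absolute factor, so their stated dependence is
unaffected.
\end{proof}

\end{document}
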